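# The Batch Complexity of Safe Exploration with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of feedback are needed to find the safe region of an unknown function, to accuracy $\epsilon$, without ever sampling outside that region. The function has bounded kernel norm and is monotone in a safety variable. Without the safety requirement, one batch of samples is enough. With it, we show that the answer is the information gain $\Gamma$ of a *single line* along the safety variable. For every continuous kernel, a batched algorithm attains the guarantees of M-SafeUCB using $O(\Gamma)$ batches. For a broad class of stationary kernels, no algorithm with a comparable sample budget can use fewer, up to factors polylogarithmic in $\Gamma$. For the Matérn-$\nu$ kernel at high confidence, the answer is $\Theta(\epsilon^{-1/\nu})$ however large the budget is, and removing monotonicity strictly raises the exponent. For the squared exponential kernel, we determine the trade-off between samples and batches up to constants. In particular, with $\epsilon^{-p}$ samples and $p>2$, the optimal number of batches is $(1+o(1))\ln\ln(1/\epsilon)/\ln(p/2)$.

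## 1 Introduction

Gaussian process (GP) methods are a standard tool for optimising expensive functions from noisy evaluations. When evaluations can run in parallel, the duration of an experiment is set by the number of times one has to wait for results. In unconstrained problems this number is very small: $O(\log\log T)$ batches give near-optimal regret over $T$ evaluations (Li and Scarlett, 2022).

Safe exploration is different, because an action can be tried only after earlier results have shown it to be safe. Losalka and Scarlett (2023) proved that if the function is monotone in one *safety variable*, such as a dose, then their fully sequential algorithm M-SafeUCB finds the whole safe boundary. They also suggested that $O(\log T)$ or $O(\log\log T)$ batches might be too few to reach that boundary, and identified this as the obstacle to using the best unconstrained techniques.

We determine how sequential safe exploration has to be. Informally, each batch can safely learn only a few more bits about each dose–response curve, but monotonicity lets all the curves be learned at once. The number of batches is therefore the information content of one curve.

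**Applications:** In a dose-finding trial, toxicity is observed only after a follow-up period. Patients treated within one period form a batch, so a lower bound on batches limits the duration of the trial, however quickly patients are recruited. The same applies to tuning a controller on many machines at once.

**Related Work:** Safe GP optimisation was introduced by Sui et al. (2015). We use the monotone model of Losalka and Scarlett (2023), which they later extended to separate reward and safety functions (Losalka and Scarlett, 2024). Wang et al. (2022) study a related problem with independent arms. These works count samples, not batches. Amani et al. (2021) expand the safe set in one stage under conditions on the kernel and the seed set.

Batched GP bandits without constraints were studied by Desautels et al. (2014), Camilleri et al. (2021), Li and Scarlett (2022) and Ma et al. (2026). Determinant doubling (Abbasi-Yadkori et al., 2011; Calandriello et al., 2020) gives a number of batches of the order of the information gain $\gamma_T$ of the *whole* domain. Our upper bound confines that argument to one line. We know of no earlier lower bound on the number of batches in safe GP exploration.

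Our hard instances stay just below the threshold over a long interval, as in an informal example of Losalka and Scarlett (2023, Appendix C.1). Hiding perturbations in the function class is standard (Scarlett et al., 2017). The new difficulty is that ours must be monotone and must rise as fast as the kernel allows, even when the class consists of analytic functions. We build them from Chebyshev polynomials and the transform of the Kaiser window (Kaiser and Schafer, 1980). Our extrapolation estimate is classical; related results appear in Demanet and Townsend (2019) and Trefethen (2020).

**Contributions:**

- We give a batched algorithm that keeps the safety, regret and accuracy guarantees of M-SafeUCB for every continuous kernel. Its number of batches is bounded by the information gain of one line (Theorem 1).
- We prove a nearly matching lower bound for every stationary kernel with a regular spectral density (Theorem 2).
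- We find the trade-off between samples and batches for the squared exponential (SE) kernel, and show that no regular kernel admits a better one (Theorem 3).
- For the Matérn kernel, we find the exact exponent and show that it increases without monotonicity (Theorem 4).

## 2 Problem Statement

The actions are $z=(s,\mathbf x)\in\mathcal D=[0,1]\times\mathcal{D_X}$, where $\mathcal{D_X}\subset\mathbb R^d$ is compact and $d\ge1$. We write $D=d+1$. Choosing $z_t$ produces a noisy value $y_t$ of $f(z_t)$, and $z$ is *safe* if $f(z)\le h$.

An *$M$-batch algorithm* splits $T$ actions into $M\ge1$ batches, some of which may be empty. The size and contents of a batch may depend on the outcomes of earlier batches and on internal randomness. At the end, the algorithm returns a set $\hat Z\subseteq\mathcal D$.

**Goal:** A run is *$\epsilon$-successful* if all its actions are safe and

$$\{f<h-\epsilon\}\subseteq\hat Z\subseteq\{f\le h\}.$$

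Its regret is $R_T=\sum_{t\le T}(h-f(z_t))$. Both criteria are those of Losalka and Scarlett (2023). We let $M^*=M^*(\epsilon,T,\delta)$ be the least $M$ for which some $M$-batch algorithm is $\epsilon$-successful with probability at least $1-\delta$ for every $f$ in the class $\mathcal F$ below.

**Assumptions:** The kernel $k$ is continuous, with $k(z,z)\le1$. The class $\mathcal F$ consists of the functions $f$ such that:

1. the reproducing kernel Hilbert space norm satisfies $\|f\|_k\le B$;
2. $f(s,\mathbf x)$ is non-decreasing in $s$;
3. every action $(0,\mathbf x)$ is safe;
4. some action is unsafe.

The noise is conditionally $R$-sub-Gaussian, with $R>0$. The lower bounds use independent $\mathcal N(0,R^2)$ noise.

**Regular Kernels:** All results after Theorem 1 take $\mathcal{D_X}=[0,1]^d$ and $h=0$, so the norm bound applies to the safety margin. They concern stationary kernels $k(z,z')=\int e^{\mathrm i\omega\cdot(z-z')}S(\omega)\,d\omega$. We call $k$ *regular* if $S$ is bounded away from zero on the unit ball and

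$$S(\omega)\asymp|\omega|^{-D}\rho(|\omega|)^2\qquad(|\omega|\ge1),$$

where $\rho$ is positive and continuous, and $r^\alpha\rho(r)$ is non-increasing for some $\alpha>0$. The SE and rational quadratic kernels are regular. So is the Matérn-$\nu$ kernel, with $\rho(r)=r^{-\nu}$.

## 3 Proposed Algorithm

**Gaussian Process Model:** Fix a feature map $\phi$ into a real Hilbert space, with $k(z,z')=\langle\phi(z),\phi(z')\rangle$. For stationary kernels we take $\phi(z)=e^{\mathrm i\omega\cdot z}\in L^2(S)$, with the real part of the inner product. Write $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$. For a noise parameter $\lambda\ge1$, the usual posterior is

$$\Sigma_t=\Big(I+\frac1\lambda\sum_{i\le t}\phi(z_i)\phi(z_i)^\top\Big)^{-1},\quad \mu_t(z)=\frac1\lambda\Big\langle\phi(z),\Sigma_t\sum_{i\le t}y_i\phi(z_i)\Big\rangle,\quad \sigma_t(z)=\|\phi(z)\|_{\Sigma_t}.$$

The maximum information gain is $\gamma_T=\max_{z_1,\dots,z_T}\frac12\ln\det\Sigma_T^{-1}$.

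**Proposed Algorithm:** Like M-SafeUCB, the algorithm samples at the highest certified value of $s$ for each $\mathbf x$. Each batch reduces the uncertainty at *all* these points by a constant factor. As in Desautels et al. (2014), this can be planned in advance because variances do not depend on outcomes.

> **Algorithm 1** (inputs $T,\lambda,\beta,\tau$). Start with the active set $\mathcal A=\mathcal{D_X}$, and repeat:
>
> 1. With the current posterior $(\mu,\sigma)$, for each $\mathbf x\in\mathcal A$ set $s(\mathbf x)=\max\big(\{0\}\cup\{s:\mu(s,\mathbf x)+\beta\sigma(s,\mathbf x)\le h\}\big)$ and $z(\mathbf x)=(s(\mathbf x),\mathbf x)$.
> 2. Remove from $\mathcal A$ every $\mathbf x$ with $s(\mathbf x)=1$ or $\sigma(z(\mathbf x))\le8\tau$, and freeze its $s(\mathbf x)$. If $\mathcal A$ is empty, leave the loop.
> 3. While some $\mathbf x\in\mathcal A$ has $\tilde\sigma(z(\mathbf x))>\sigma(z(\mathbf x))/4$, add $z(\mathbf x)$ to the next batch. Here $\tilde\sigma$ also conditions on the actions already in that batch.
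> 4. Observe the batch and update the posterior.
>
> In one last batch, spend the remaining samples at any $z(\mathbf x)$ with $s(\mathbf x)<1$, or at $s=0$ if there is none. Return $\hat Z=\{(s,\mathbf x):s\le s(\mathbf x)\}$.

**Note on Larger Budgets:** Spare samples can be used to extrapolate further in each round. The *oversampling variant* takes $\lambda=1$ and $\tau_0=2\sqrt{\gamma_T/T}$, and replaces Step 3 by the following rule. While some $(s,\mathbf x)$ with $\mathbf x\in\mathcal A$ and $s\le s(\mathbf x)$ has $\tilde\sigma(s,\mathbf x)>\tau_0$, add it to the batch.

## 4 Theoretical Results

All proofs are in Appendix A. The constants $c,C$, and those in asymptotic notation, may depend on $k,d,B,R$. We use the following known confidence bound.

**Lemma 1** (Abbasi-Yadkori, 2012; see also Whitehouse et al., 2023). *Let $\beta=B+R\sqrt{2(\gamma_T+\ln(1/\delta))/\lambda}$. With probability at least $1-\delta$, we have $|f(z)-\mu_t(z)|\le\beta\sigma_t(z)$ for all $z\in\mathcal D$ and $0\le t\le T$.*

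Define the *line information gain* by

$$\Gamma(\tau)=\sup_{\mathbf x}\ \inf_Q\Big\{\tfrac12\ln\det(I+Q)\ :\ \|\phi(s,\mathbf x)\|_{(I+Q)^{-1}}\le\tau\text{ for all }s\in[0,1]\Big\},$$

where $Q$ ranges over positive semi-definite operators of finite rank. This is the least information that noisy linear measurements must reveal about the GP in order to determine one curve $f(\cdot,\mathbf x)$ to standard deviation $\tau$.

**Theorem 1.** *Let $k$ be any continuous kernel, let $\beta$ be as in Lemma 1, and let $\tau^2\ge4\lambda\gamma_T/T$. Put $\epsilon=16\beta\tau$. Algorithm 1 uses at most $2\Gamma(\tau)+1$ batches. With probability at least $1-\delta$, it is $\epsilon$-successful and has $R_T\le2\epsilon T$.*

*Moreover, $\Gamma(\tau)\le\gamma_T^{\rm line}$, the maximum information gain of $T$ actions that share the same $\mathbf x$.*

With $\lambda=1$ and the smallest allowed $\tau$, these are the accuracy and regret bounds of M-SafeUCB up to constants.

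For the remaining results, $\epsilon$ is sufficiently small, and we write

$$L=\ln\frac1\epsilon,\qquad T=\epsilon^{-2}e^{2\kappa},\qquad E=L^2+\int_1^\infty\max\Big\{0,\ln\frac{\rho(r)}\epsilon\Big\}dr.$$

Thus $\kappa$ measures how far the budget exceeds the cost of estimating one function value.

**Theorem 2.** *Let $k$ be regular, $\kappa\ge(d+2)\ln E$ and $1/T\le\delta\le E^{-d-1}$. Then*

$$\frac{c\,E}{\kappa^{3+1/(2\alpha)}}\ \le\ M^*\ \le\ C\,(E+L^2\ln E).$$

*Moreover, $\Gamma(\epsilon)$ equals $E$ up to factors polylogarithmic in $E$. Hence, when $\kappa=O(\ln E)$,*

$$M^*=\Gamma(\epsilon)\quad\text{up to factors polylogarithmic in }\Gamma(\epsilon).$$

For example, $E\asymp L^2$ for the SE and rational quadratic kernels, and $E\asymp\epsilon^{-1/\nu}$ for the Matérn kernel. For $\rho(r)=e^{-r^\theta}$ with $0<\theta<1$, we have $E\asymp L^{1+1/\theta}$. The next theorem determines how much a larger budget can help.

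**Theorem 3.** *Let $k$ be the SE kernel, $C\ln L\le\kappa=O(L)$ and $1/T\le\delta\le1/10$. Then*

$$M^*=\Theta\Big(\frac{L\ln L}{\kappa}+\frac{L^2}{\kappa^2\ln L}\Big).$$

*If $T=\epsilon^{-p+o(1)}$ for a fixed $p>2$, and $\delta\to0$, then*

$$M^*=(1+o(1))\,\frac{\ln\ln(1/\epsilon)}{\ln(p/2)}.$$

*Both lower bounds hold for every regular kernel, and need only $\ln L\le\kappa=O(L)$.*

For the Matérn kernel a larger budget does not help, but monotonicity does. To compare the two settings, drop Assumption 2, and require $\hat Z$ to contain only the points joined to $\{s=0\}$ by a path in $\{f<-\epsilon\}$. For monotone $f$ this is the original requirement. Let $M^*_{\rm gen}$ be the resulting optimal number of batches.

**Theorem 4.** *Let $k$ be the Matérn-$\nu$ kernel. The following hold for every $T$, even without noise.*

1. *If $\delta\le c\epsilon^{d/\nu}$, then $M^*=\Omega(\epsilon^{-1/\nu})$. Hence $M^*=\Theta(\epsilon^{-1/\nu})$ under the conditions of Theorem 2.*
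2. *If $\delta\le1/10$, then $M^*=\Omega(\epsilon^{-1/(\nu+d/2)})$.*
3. *If $\delta\le c\epsilon^{(d+1)/\nu}$, then $M^*_{\rm gen}=\Omega\big(\epsilon^{-1/\nu-2d/(2\nu+d+1)}\big)$.*

The lower bounds also apply when the only goal is low regret.

**Corollary 1.** *Let $k$ be regular, fix $a>0$, and let $T$ be large. Take an $M$-batch algorithm whose actions are all safe with probability at least $1-1/T$ for each $f\in\mathcal F$. In each case below, the stated bound holds with probability at least $1/2$ for some $f\in\mathcal F$.*

1. *If $M\le a\ln\ln T$, then $R_T\ge T^{1-\frac12e^{-1/a}-o(1)}$.*
2. *If $M\le c_a(\ln T)^2/(\ln\ln T)^3$ for a suitable $c_a>0$, then $R_T\ge\sqrt T(\ln T)^a$.*
3. *If $k$ is Matérn-$\nu$ and $M\le T^{1/(d+1)}$, then $R_T=\Omega(TM^{-\nu})$.*

**Dependence on $\mathcal{D_X}$:** For the SE kernel, $\gamma_T=O((\ln T)^{d+2})$ and $\gamma_T^{\rm line}=O((\ln T)^2)$ (Srinivas et al., 2012). By Theorem 1 and Corollary 1, regret $\sqrt T\,\mathrm{polylog}(T)$ takes $(\ln T)^{2+o(1)}$ batches in every fixed dimension.

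**Dependence on $\gamma_T$ and $T$:** Corollary 1 confirms the suggestion of Losalka and Scarlett (2023). For the SE and Matérn kernels, no safe algorithm with $O(\log T)$ batches has regret within logarithmic factors of $\sqrt{T\gamma_T}$.

**Scope:** The lower bounds are worst-case, and their instances are nearly flat just below the threshold. They need not hold if a positive lower bound on the slope in $s$ is known. They extend to $h\ne0$ whenever the constant function $h$ has norm less than $B$, by adding it to each instance. We do not claim that the smallest budget allowed in Theorem 2 is the optimal sample complexity.

## 5 Conclusion

For regular kernels, the number of rounds needed for monotone safe exploration is essentially the information gain of one response curve. Extra samples reduce it to a doubly logarithmic number for the SE kernel, and do not reduce its order for the Matérn kernel. Open problems include (i) the exact Matérn exponent at constant confidence, (ii) a matching upper bound without monotonicity, and (iii) instance-dependent batch bounds.

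# Appendix

## A Proofs

### A.1 Proof of Theorem 1 (Upper Bound for Every Kernel)

For any $n\le T$ actions, $\frac12\sum_{t\le n}\ln(1+\sigma_{t-1}^2(z_t)/\lambda)\le\gamma_T$. Since $u\le2\ln(1+u)$ on $[0,1]$,

$$\sum_{t\le n}\sigma_{t-1}^2(z_t)\le4\lambda\gamma_T.\tag{1}$$

**Samples.** Every action added in Step 3 has $\sigma_{t-1}(z_t)>2\tau$. By (1), fewer than $T$ actions are added in total.

**Safety, accuracy and regret.** Assume the event of Lemma 1. Each $z(\mathbf x)$ is safe, so $\hat Z$ is safe by monotonicity. If $s(\mathbf x)<1$, continuity gives $(\mu+\beta\sigma)(z(\mathbf x))\ge h$, and hence

$$h-f(z(\mathbf x))\le2\beta\sigma(z(\mathbf x)).\tag{2}$$

When such an $\mathbf x$ is removed, the right side is at most $\epsilon$. Monotonicity then gives $f\ge h-\epsilon$ outside $\hat Z$.

By (2), an action from Step 3 has regret at most $8\beta\sigma_{t-1}(z_t)$. By (1) and Cauchy–Schwarz, these regrets sum to at most $8\beta\tau T$. Assumption 4 ensures that some frozen $s(\mathbf x)$ is below $1$, so the last batch adds at most $\epsilon T$.

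**Batches.** Suppose the loop produces $m$ batches. The active sets are nested, so some $\mathbf x$ is active in all of them. Take any $Q$ that is feasible for this $\mathbf x$ in the definition of $\Gamma(\tau)$. Let $\Sigma^{(j)}$ be the posterior operator after $j$ batches, and set

$$\Sigma_Q=(I+Q)^{-1},\qquad P=I-\Sigma_Q,\qquad W_j=\Sigma_Q+P\Sigma^{(j)}P.$$

Each $W_j$ is the identity on the orthogonal complement of the range of $Q$, so its determinant is well defined. Also,

$$\Sigma_Q\preceq W_m\preceq\dots\preceq W_0=\Sigma_Q+P^2\preceq I.$$

Fix a batch $j$. Let $v=\phi(z(\mathbf x))$ for that batch, and let $\sigma=\|v\|_{\Sigma^{(j-1)}}>8\tau$. We have $\|v-Pv\|=\|\Sigma_Qv\|\le\|v\|_{\Sigma_Q}\le\tau$, and Step 3 ensures $\|v\|_{\Sigma^{(j)}}\le\sigma/4$. Since every $\Sigma^{(j)}\preceq I$, the triangle inequality gives

$$\|v\|^2_{W_{j-1}}\ge(\sigma-\tau)^2\ge\tfrac{49}{64}\sigma^2,\qquad\|v\|_{W_j}^2\le\tau^2+(\sigma/4+\tau)^2\le\tfrac{10}{64}\sigma^2.$$

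So all eigenvalues of $W_j^{-1/2}W_{j-1}W_j^{-1/2}$ are at least $1$, and one is at least $4.9>e$. Multiplying the determinants over $j$ gives $e^m\le\det(I+Q)$. Taking the infimum over $Q$ gives $m\le2\Gamma(\tau)$.

Finally, run $T$ steps of maximum-variance sampling on one line. By (1), the variance is then at most $4\lambda\gamma_T/T\le\tau^2$ on that line. So $Q=\lambda^{-1}\sum_t\phi(z_t)\phi(z_t)^\top$ is feasible, and $\Gamma(\tau)\le\gamma_T^{\rm line}$. ∎

### A.2 A Reduction for the Lower Bounds

From now on $k$ is regular and $h=0$. The restriction to $\mathcal D$ of a continuous $g\in L^2(\mathbb R^D)$ satisfies $\|g\|_k^2\le C\int|\hat g|^2/S$ (Wendland, 2005, Chapter 10). In particular, for $r\ge1$,

$$\operatorname{supp}\hat g\subseteq\{|\omega|\le r\}\quad\Longrightarrow\quad\|g\|_k\le C\,r^{D/2}\|g\|_{L^2}/\rho(r).\tag{3}$$

We check the support condition by the Paley–Wiener theorem: an entire function of exponential type $r$ that lies in $L^2(\mathbb R)$ has spectrum in $[-r,r]$.

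Let $\operatorname{sinc}y=\sin(y)/y$ and $\Psi(\mathbf x)=\prod_l\operatorname{sinc}^2x_l$, so that $c\le\Psi\le1$ on $[-1,1]^d$. Define

$$f_0(s,\mathbf x)=C\epsilon\,(s-\tfrac34)\operatorname{sinc}^2(s-\tfrac34)\,\Psi(\mathbf x).$$

Since $\sin^2(y)/y$ increases on $[-1,1]$, the function $f_0$ increases in $s$ on $\mathcal D$, and it is positive at $s=1$. Choose $C$ so that $f_0\le-2\epsilon$ for $s\le1/2$, and then $C_0$ so that $f_0>-C_0\epsilon$ on $\mathcal D$. By (3), $\|f_0\|_k=O(\epsilon)\le B/2$.

Let $0\le\eta\le\epsilon$ and $X\subseteq\mathcal{D_X}$. A *barrier for $(a,b,X)$ with leakage $\eta$* is a function $g\ge0$ on $\mathcal D$ that is non-decreasing in $s$ and satisfies

$$\|g\|_k\le B/2,\qquad g\le\eta\text{ for }s\le a,\qquad g\ge C_0\epsilon\text{ on }[b,1]\times X.$$

Then $f_0+g\in\mathcal F$, and every point of $[b,1]\times X$ is unsafe for $f_0+g$.

**Lemma 2.** *Let $0\le a_0<\dots<a_J\le1/2$, and cover $\mathcal{D_X}$ by $n_X$ sets. Suppose each $(a_{j-1},a_j,X)$, with $X$ in the cover, has a barrier with leakage $\eta$. Put $q=n_X(\delta+\eta\sqrt T/(2R))$.*

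*Take an $M$-batch algorithm whose actions and output are all safe with probability at least $1-\delta$ for each $f\in\mathcal F$. Let $\mathcal R$ be the event that it samples some $s\ge1/2$ or that $(1/2,\mathbf 0)\in\hat Z$. Then*

$$(J-M)\,\mathbb P_{f_0}(\mathcal R)\le qJ.$$

*In particular, $M^*\ge J\,(1-q/(1-\delta))$.*

*Proof.* Append a virtual batch, which consists of $(1/2,\mathbf 0)$ if this point is in $\hat Z$ and is empty otherwise. Let $\mathcal E_{j,X}$ be the event that the first batch containing an action with $s>a_{j-1}$ also contains an action in $[a_j,1]\times X$. If $g$ is the corresponding barrier, this event has probability at most $\delta$ under $f_0+g$.

The event is determined by the run stopped just before the outcomes of that batch are revealed. The stopped run observes only points where $g\le\eta$. Its laws under $f_0$ and $f_0+g$ therefore have KL divergence at most $T\eta^2/(2R^2)$. By Pinsker's inequality and a union bound, $\mathcal E_j=\bigcup_X\mathcal E_{j,X}$ satisfies $\mathbb P_{f_0}(\mathcal E_j)\le q$.

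Suppose $\mathcal R$ occurs and $\mathcal E_j$ does not. Then some batch has its largest $s$ in $(a_{j-1},a_j)$, and this is not the virtual batch. These intervals are disjoint, so at most $M$ of the $\mathcal E_j$ fail. Hence $\sum_j\mathbf 1_{\mathcal E_j}\ge(J-M)\mathbf 1_{\mathcal R}$, and we take expectations. The last claim follows because success under $f_0$ implies $\mathcal R$. ∎

### A.3 Proof of Theorem 2 (Regular Kernels)

Define $r_\epsilon$ by $\rho(r_\epsilon)=\epsilon$. Regularity gives $\ln(\rho(r)/\epsilon)\ge\alpha\ln(r_\epsilon/r)$ on $[1,r_\epsilon]$, and $r_{c\epsilon}\le c^{-1/\alpha}r_\epsilon$ for $c\le1$. It follows that

$$r_\epsilon=O(E),\qquad\ln E=O(L),\qquad E(c\epsilon)\asymp E(\epsilon)\text{ for fixed }c>0.$$

Regularity also gives $\int_{|\omega|>r}S=O(\rho(r)^2)$ for $r\ge1$.

**Step 1: Bounding $\Gamma$.** Choose $N\ge1$ with $2^N=O(r_\epsilon)$ and $\int_{|\omega|>2^N}S\le\epsilon^2/2$. Let $\phi_0$ be the restriction of $\phi$ to $|\omega|\le1$, and $\phi_i$ its restriction to $2^{i-1}<|\omega|\le2^i$. For $0\le i\le N$, set

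$$m_i=\|\phi_i\|,\quad\epsilon_i=\tfrac14\epsilon\,2^{(i-N)/2},\quad v_i=\ln(1+m_i/\epsilon_i),\quad n_i=\lceil e^22^i+v_i\rceil.$$

Fix $\mathbf x$, and let $V_i$ be the span of the derivatives $\partial_s^l\phi_i(0,\mathbf x)$ with $l<n_i$. By Taylor's theorem, $\phi_i(s,\mathbf x)$ is within distance $m_i(e2^i/n_i)^{n_i}\le m_ie^{-v_i}\le\epsilon_i$ of $V_i$.

Let $Q$ act as multiplication by $e^{2v_i}-1$ on each $V_i$, and as zero on their orthogonal complement. Then

$$\|\phi(s,\mathbf x)\|^2_{(I+Q)^{-1}}\le\epsilon^2/2+\sum_i2\epsilon_i^2\le\epsilon^2,\qquad\tfrac12\ln\det(I+Q)\le\sum_in_iv_i.$$

Each $v_i$ is $O(L)$. For $i\ge2$ we have $v_i\le\max\{0,\ln(\rho(2^{i-1})/\epsilon)\}+O(1+N-i)$. Comparing with the integral over $[2^{i-2},2^{i-1}]$ gives $\sum_i2^iv_i=O(E)$. Also $\sum_iv_i^2=O(L^2\ln E)$. Thus

$$\Gamma(\epsilon)=O(E+L^2\ln E).\tag{4}$$

**Step 2: The upper bound on $M^*$.** Let $c_0=1/(16(B+2R)+1)$, $\tau=c_0\epsilon$ and $\lambda=T\epsilon^2/E^{d+2}\ge E^{d+2}$. The use of a large $\lambda$ follows Whitehouse et al. (2023).

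Truncate $\phi$ at a frequency $O(r_\epsilon)$, and take its Taylor polynomial in $z$ of degree $O(r_\epsilon+L)$. As in Step 1, this gives a subspace of dimension $O(E^{d+1})$ within distance $\tau/2$ of every $\phi(z)$. Following Vakili et al. (2021), split the determinant between this subspace and its complement using Fischer's inequality. On the complement, use $\ln\det(I+G)\le\operatorname{tr}G$. This gives

$$\gamma_T\le O(E^{d+1})\ln(1+T/\lambda)+\frac{T\tau^2}{8\lambda}.$$

The second term equals $c_0^2E^{d+2}/8$, and the first is $O(E^{d+1}L)=o(E^{d+2})$. Hence $\gamma_T\le T\tau^2/(4\lambda)\le\lambda$. Also $\ln(1/\delta)\le\ln\lambda+O(L)\le\lambda$. So $\beta\le B+2R$ and $16\beta\tau\le\epsilon$, and Theorem 1 gives

$$M^*\le2\Gamma(c_0\epsilon)+1.\tag{5}$$

Together with (4), this proves the upper bound.

**Step 3: A monotone barrier across scales.** Let $u:\mathbb R\to[0,\infty)$ be non-decreasing, with $u(t)=1$ for some $t>0$. Fix an integer $N\ge0$, a level $a$ and a centre $\mathbf x^0$. Put

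$$u_i(s)=u(2^i(s-a)),\qquad\psi_i(\mathbf x)=\Psi(2^i(\mathbf x-\mathbf x^0))\qquad(0\le i\le N),$$

and $\psi_{N+1}=0$. Define

$$G=\operatorname{sinc}(s-1)\sum_{i=0}^Nu_i\,(\psi_i-\psi_{i+1})=\operatorname{sinc}(s-1)\Big[u_0\psi_0+\sum_{i=1}^N(u_i-u_{i-1})\psi_i\Big].\tag{6}$$

Since $\operatorname{sinc}2y=\operatorname{sinc}y\cos y$, we have $\psi_i\ge\psi_{i+1}$. The first expression in (6) therefore shows that, on $\mathcal D$:

- $G$ is non-negative and non-decreasing in $s$;
- $G\le u(0)$ for $s\le a$;
- $G\ge c$ when $s\ge a+t2^{-N}$ and $\|\mathbf x-\mathbf x^0\|_\infty\le2^{-N}$.

The second expression controls the norm. Suppose $u$ is entire of exponential type at most $2$, and put $H=\|u\|_\infty+\|u-u(\cdot/2)\|_{L^2}$. The $i$th term has $L^2$ norm $O(H2^{-iD/2})$ and spectrum in $\{|\omega|\le C_12^i\}$, where $C_1=3\sqrt D$. By (3) and regularity,

$$\|G\|_k\le CH\sum_{i\le N}\frac1{\rho(C_12^i)}=O\Big(\frac H{\rho(C_12^N)}\Big).$$

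We claim that for a suitable constant $C_2\ge1$,

$$u(0)\le e^{-3\kappa},\quad C_1\le r\le r_\epsilon,\quad\rho(r)\ge C_2H\epsilon\quad\Longrightarrow\quad M^*=\Omega(r/t).\tag{7}$$

Indeed, take the largest $N$ with $C_12^N\le r$. Cover $\mathcal{D_X}$ by $2^{Nd}=O(E^d)$ cubes of side $2^{-N}$, and use the levels $a_j=jt2^{-N}\le1/2$. A constant multiple of $\epsilon G$ gives each required barrier, with leakage $\epsilon e^{-2\kappa}$. Then $q=O(E^d(\delta+e^{-\kappa}))=o(1)$. Lemma 2 gives $M^*\ge\max\{1,\frac12\lfloor2^N/(2t)\rfloor\}$, which proves (7).

**Step 4: A rapidly rising profile.** Let $K=6\kappa$. For a parameter $b$ with $K\le b\le K+O(L)$, put

$$t=\frac{K^2}b,\qquad U(y)=\int_{-\infty}^y\operatorname{sinc}^2\sqrt{w(w-2b)}\,dw,\qquad u=\frac U{U(t)}.$$

Note that $e^{-\kappa}\le1/L\le t\le b$. Since sinc is even, the integrand is entire. It has exponential type $2$, is non-negative on $\mathbb R$, and is symmetric about $b$.

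For $w\le0$ the integrand is at most $\min\{1,w^{-2}\}$. For $0\le w\le b$ it equals $(\sinh\zeta/\zeta)^2$, where $\zeta=\sqrt{w(2b-w)}\in[\sqrt{bw},b]$. Using $\frac12e^{\zeta/2}\le\sinh\zeta/\zeta\le e^\zeta$, we obtain

$$U(0)\le2,\qquad U(t)\ge\frac t8e^{K/\sqrt2}\ge2e^{3\kappa},\qquad U(b)\le2+be^{2b}.$$

The middle bound comes from integrating over $[t/2,t]$. Thus $u(0)\le e^{-3\kappa}$.

By symmetry, $\|U\|_\infty=2U(b)$. The tail bound gives $|U(y)-U(y/2)|\le4/|y|$ outside $[-1,8b]$. Hence

$$H=O\big(\sqrt b\,U(b)/U(t)\big).$$

**Step 5: The lower bound.** Fix $r\in[C_1,r_\epsilon]$, and let $v=\ln(\rho(r)/\epsilon)=O(L)$.

- If $v\ge3K$, take $b=v/3$. Since $b$ is large, $C_2H\le e^{3b}=\rho(r)/\epsilon$. By (7), $M^*=\Omega(rv/\kappa^2)$.
- If $v<3K$, take $b=t=K$, so that $H=O(\sqrt\kappa)$. Let $r'=r(C_2H)^{-1/\alpha}$. If $r'\ge C_1$, regularity gives $\rho(r')\ge C_2H\epsilon$, and (7) gives $M^*=\Omega(r'/K)$. If $r'<C_1$, the same bound is trivial.

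In both cases $v=O(M^*\kappa^{2+1/(2\alpha)}/r)$. Integrating over $r$ and using $\ln r_\epsilon=O(\kappa)$ gives

$$E=O\big(L^2+M^*\kappa^{3+1/(2\alpha)}\big).$$

It remains to show $L^2=O(M^*\kappa^3)$. This is trivial if $\kappa>L$. Otherwise it follows from the lower bound of Theorem 3, which is proved independently below.

Finally, apply this lower bound and (5) at accuracy $\epsilon/c_0$, with $\kappa\asymp\ln E$ and $\delta=1/T$. This gives $\Gamma(\epsilon)=\Omega(E/(\ln E)^{3+1/(2\alpha)})$, which complements (4). ∎

### A.4 Proof of Theorem 3 (Samples versus Batches)

**Polynomial barriers.** Let $k$ be any regular kernel. Set

$$\eta=T^{-1/2}/L,\qquad\kappa'=\kappa+\ln L\le2\kappa,\qquad L'=\ln(1/\eta)=L+\kappa'.$$

We use Lemma 2 with $n_X=1$, so $q=\delta+O(1/L)$. It gives $M^*=\Omega(J)$, and $M^*\ge(1-o(1))J$ when $\delta\to0$.

Let $P$ be a polynomial that is non-negative and non-decreasing on $[0,1]$, with $|P(s)|\le A(1+|s|)^n$ on $\mathbb R$ for some integer $n\ge1$. Put

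$$g(s,\mathbf x)=P(s)\operatorname{sinc}^{n+1}(y)\,\Psi(\mathbf x),\qquad y=\frac{s-1}{n+1}.$$

On $\mathcal D$, this function is non-decreasing in $s$, and $cP\le g\le P$. It has exponential type $1$ in $s$. The inequalities $|\operatorname{sinc}y|\le2/(1+|y|)$ and $1+|s|\le(n+1)(1+|y|)$ bound its $L^2$ norm, and (3) gives

$$\|g\|_k\le A(Cn)^n.\tag{8}$$

**First term of the lower bound.** Fix a small $\xi>0$, and let $\theta=1-\kappa'/((1-3\xi)L')$. Since $\kappa=O(L)$, for small enough $\xi$ the number $\theta$ is bounded away from zero. Use the levels $a_j=e^{-u_j}$, where $u_j=\theta^jL/\ln L$, for as long as $u_j\ge\ln^2L$.

For the step starting at $a=e^{-u}$, take

$$P(s)=\eta(s/a)^n,\qquad n=\lfloor(1-\xi)L'/u\rfloor\ge(1-2\xi)L'/u.$$

Then $P\le\eta$ on $[0,a]$. By (8),

$$\ln\|g\|_k\le-L'+nu+n\ln(Cn)\le-\xi L'+o(L').$$

At the next level, $\ln(P/\epsilon)=-\kappa'+nu(1-\theta)\ge\xi\kappa'\to\infty$. So $g$ is a barrier, and

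$$J=\Big\lfloor\frac{\ln(L/\ln^3L)}{\ln(1/\theta)}\Big\rfloor=\Omega\Big(\frac{L\ln L}\kappa\Big).$$

If $T=\epsilon^{-p+o(1)}$, then $\kappa'/L'\to1-2/p$. Letting $\xi\to0$ gives the constant $1/\ln(p/2)$.

**Second term of the lower bound.** Let $n=\lfloor L/(5\ln L)\rfloor$ and $t=(6\kappa/n)^2$. If $t>1$, the second term is dominated by the first. Otherwise use the levels $a_j=(1+t)^j/L\le1/2$, for which

$$J=\Omega(t^{-1}\ln L)=\Omega\big(L^2/(\kappa^2\ln L)\big).$$

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. For the step starting at $a$, take

$$P(s)=\eta\int_0^{s/a}\mathsf T_n(y)^2\,dy.$$

Then $P\le\eta$ on $[0,a]$. Since $|\mathsf T_n(y)|\le(1+2|y|)^n$, the bound (8) applies with degree $2n+1$ and $A=\eta(2L)^{2n+1}$. It gives $\ln\|g\|_k\le-L/5+o(L)$.

For $y\ge1+t/2$, we have $\mathsf T_n(y)\ge\frac12(1+\sqrt t)^n\ge\frac12e^{3\kappa}$. Also $\eta\ge\epsilon e^{-2\kappa}$ and $t\ge L^{-2}\ge e^{-2\kappa}$. Therefore

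$$P((1+t)a)\ge\eta\,t\,e^{6\kappa}/8\ge\epsilon e^{2\kappa}/8.$$

So $g$ is a barrier, and the lower bounds are proved.

**Upper bound.** For the SE kernel, run the oversampling variant with $\tau=\epsilon/(16\beta)$. By (1), Step 3 adds fewer than $T$ actions. Safety and accuracy follow as in A.1. Put

$$L_1=\ln\frac1{4\tau},\qquad\zeta=\frac{\ln(1/\tau_0)}{L_1}-1.$$

Since $\gamma_T$ and $\beta$ are polynomially bounded in $L$, we have $L_1=L+O(\ln L)$ and $\zeta L_1=\kappa+O(\ln L)$. Thus $\zeta\asymp\kappa/L$ when the constant $C$ in the theorem is large.

Call a step from $a$ to $b$ *stable* if, for every posterior and every $\mathbf x$, the bound $\sigma(\cdot,\mathbf x)\le\tau_0$ on $[0,a]$ implies $\sigma(\cdot,\mathbf x)\le8\tau$ on $[0,b]$. Suppose $0=a_0<\dots<a_J=1$ are joined by stable steps. By induction and Step 2, every $\mathbf x$ active in batch $j$ has $s(\mathbf x)\ge a_{j-1}$, and none is active after batch $J$. Hence $M^*\le J+1$.

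To find stable steps, note that $\sigma(s,\mathbf x)$ is the supremum of $|g(s)|$ over the functions $g(s)=\langle\Sigma^{1/2}v,\phi(s,\mathbf x)\rangle$ with $\|v\|\le1$. With length-scale $\ell$, we have $\|\partial_s^n\phi\|^2\le\ell^{-2n}(2n-1)!!$. So $|g^{(n)}|/n!\le(C_3/\sqrt n)^n$ for a constant $C_3\ge1$.

Suppose $|g|\le\tau_0$ on $[0,a]$, and let $b=ae^y\le1$. Interpolate $g$ at the $n$ extrema of $\mathsf T_{n-1}(2s/a-1)$ in $[0,a]$, or at $a$ alone if $n=1$. For $s\ge a$ the Lagrange basis polynomials alternate in sign, so their absolute values sum to $\mathsf T_{n-1}(2s/a-1)$. Moreover,

$$\mathsf T_{n-1}(2e^y-1)\le\big(e^{y/2}+\sqrt{e^y-1}\big)^{2(n-1)}\le e^{(n-1)(y+2\sqrt y)}.$$

Adding the interpolation remainder gives

$$\sup_{[0,b]}|g|\le\tau_0\,e^{(n-1)(y+2\sqrt y)}+(C_3b/\sqrt n)^n.\tag{9}$$

Given $b=e^{-u}$, put $w=\max\{u-\ln C_3,\frac13\ln L\}$ and $n=\lceil L_1/w\rceil$. Then $C_3b/\sqrt n\le e^{-w}$. This is immediate if $w=u-\ln C_3$, and otherwise it follows from $n\ge3L_1/\ln L$. So the second term of (9) is at most $4\tau$.

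Choose $y$ to solve $y+2\sqrt y=\zeta w$. Since $n-1\le L_1/w$, the first term of (9) is also at most $4\tau$. Thus the step from $e^{-u-y}$ to $e^{-u}$ is stable. If $w\ge L_1$, the step from $0$ to $b$ is stable too, because $|g|\le\tau_0+C_3b\le8\tau$ on $[0,b]$.

Now build the levels backwards. Start at $u=0$, and replace $u$ by $u+y$ until $w\ge L_1$. We have $y\ge\min\{\zeta w/3,\zeta^2w^2/9\}$. Hence crossing $[U,2U]$, for $U\ge\ln L$, takes

$$O\big(1+\zeta^{-1}+\zeta^{-2}U^{-1}\big)$$

steps. The same bound with $U=\ln L$ applies to $[0,\ln L]$. Summing over the $O(\ln L)$ dyadic ranges, and using $\zeta=O(1)$, gives

$$J=O\Big(\frac{\ln L}\zeta+\frac1{\zeta^2\ln L}\Big).$$

If $T=\epsilon^{-p+o(1)}$, then $\zeta\to p/2-1$ and $y=(1-o(1))\zeta w$ uniformly. After $O(1)$ steps we have $u\ge\ln L$, and each later step multiplies $u$ by $p/2+o(1)$. So $J\le(1+o(1))\ln L/\ln(p/2)$. ∎

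### A.5 Proof of Theorem 4 (Matérn Kernels)

Here $\|g\|_k\le C\|g\|_{H^m(\mathbb R^D)}$, where $H^m$ is the Sobolev space of order $m=\nu+D/2$. For $r\ge1$, replacing $z$ by $rz$ multiplies the Sobolev norm by at most $r^\nu$. Replacing only $s$ by $rs$ multiplies it by at most $r^{\nu+d/2}$.

**Part 1.** In (6), take a smooth non-decreasing $u$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then $u-u(\cdot/2)$ has compact support, and multiplication by $\operatorname{sinc}(s-1)$ is bounded on $H^m$. The $i$th term of the second expression in (6) therefore has norm $O(2^{i\nu})$, and $\|G\|_k=O(2^{N\nu})$.

For a suitable $2^N\asymp\epsilon^{-1/\nu}$, constant multiples of $\epsilon G$ are barriers with zero leakage for the levels $j2^{-N}$ and cubes of side $2^{-N}$. Lemma 2 applies with $q=2^{Nd}\delta\le1/10$. Since the leakage is zero, the stopped runs in its proof have identical laws for every $T$, with or without noise.

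**Part 2.** Repeat Part 1 with $\psi_i=\Psi$ for all $i\le N$. Now $n_X=1$ and $\|G\|_k=O(2^{N(\nu+d/2)})$.

**Part 3.** All distances are in the maximum norm. Let $n=\lfloor c\epsilon^{-1/m}\rfloor$ and $w=1/(n+1)$. Define the following pieces:

- $\Pi_0$ is the face $\{s=0\}$ of $\mathcal D$;
- $\Pi_1$ is the segment from $(0,w,\dots,w)$ to $(w,\dots,w)$;
- $\Pi_2,\dots,\Pi_{n^D}$ are the successive edges of a Hamiltonian path in the grid $\{w,\dots,nw\}^D$, starting at $(w,\dots,w)$ and ending at a point $z^*$.

Pieces whose indices differ by at least two are at distance at least $w$.

Mollifying the indicator of the $w/20$-neighbourhood of their union gives a smooth $\chi$ with values in $[0,1]$. It equals $1$ on the pieces, vanishes beyond distance $w/10$, and has $j$th derivatives of size $O(w^{-j})$. Interpolation between integer orders gives $\|\chi\|_{H^m}=O(w^{-m})$. Hence $f_1=\epsilon(1-3\chi)$ has $\|f_1\|_k\le B/2$ when $c$ is small. Under $f_1$, every safe point is within $w/10$ of a piece, and success requires $z^*\in\hat Z$. Treat $z^*$ as a virtual last batch whenever it lies in $\hat Z$.

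Let $t=C\epsilon^{1/\nu}$, so that $w/t\to\infty$. Consider the points $y\in t\mathbb Z^D\cap\mathcal D$ whose $s$-coordinate exceeds $2t$. For each, rescale a fixed smooth bump to obtain $g_y\ge0$ that equals $3\epsilon$ within distance $t$ of $y$ and vanishes beyond distance $2t$. For large $C$ we have $\|g_y\|_k\le B/2$, so $f_1+g_y$ is an admissible instance.

Let $\mathcal E_y$ be the event that the first batch with an action within $2t$ of $y$ has one within $t$ of $y$. This event has the same probability under $f_1$ and $f_1+g_y$. Under the latter it implies failure, so this probability is at most $\delta$. There are $O(\epsilon^{-D/\nu})$ points $y$. Hence, under $f_1$, some successful run avoids every $\mathcal E_y$.

In that run, each action with $s>3t$ is within $3t$ of an action from an earlier batch. So $z^*$ is joined to $\Pi_0$ by a chain of safe points with at most $M+1$ steps, each of length at most $3t$.

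Label each point of the chain by the index of a piece within distance $w/10$, giving the two ends the labels $n^D$ and $0$. Points at distance at most $w/2$ have labels differing by at most one. Each block of $\lfloor w/(6t)\rfloor$ steps therefore changes the label by at most one, and

$$M=\Omega(n^Dw/t)=\Omega(\epsilon^{-1/\nu-d/m}).$$

Since $d/m=2d/(2\nu+d+1)$, this is the stated bound. ∎

### A.6 Proof of Corollary 1 (Regret)

Let the algorithm output $\hat Z=\emptyset$, and apply Lemma 2 with $\delta=1/T$. If $M\le(1-2q)J$, then $\mathbb P_{f_0}(\mathcal R)\le1/2$. Outside $\mathcal R$ every action has $s<1/2$, so $R_T\ge2\epsilon T$. In each case below, $q\to0$.

1. Use the first family of levels in A.4 with $\epsilon=T^{-1/p}$, where $2<p<2e^{1/a}$. Then let $p$ increase to $2e^{1/a}$.
2. Use the second family of levels in A.4 with $\kappa=\max\{a,1\}\ln\ln T$.
3. Use Part 1 of A.5 with $\epsilon=cM^{-\nu}$ for small $c$. Then $J\ge2M$ and $q=O(M^d/T)$. ∎
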